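# HEARING HAS AN EXACT CEILING AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a spoken agent gain over the best agent that reads only the transcript? We study finite conversation problems with at most $H\ge2$ turns, a cost $c\in(0,1)$ per turn, and the option to end at any turn for a payoff in $[0,1]$. If the voice supplies $I$ nats under the running policy, the known bound on the gain is $R\sqrt{I/2}$, where $R=1+c(H-1)$ grows without limit in $H$. We determine the exact worst-case gain for every horizon, cost, transcript-only value and information budget. We then find the best constant that can replace $R$. It is always smaller than both $R$ and $2$, and it equals $2-c-(1-c)^{H-2}$ when $H\ge3$ and $(1-c)^{H-2}\ge3c$. At every horizon, a positive gain $g$ requires $I\ge-\log(1-g)-g$. This inequality is sharp for every $I$ in the limit of long conversations with cheap turns. The upper bounds remain valid when $I$ counts only the information that reaches the agent's acts.

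## 1 INTRODUCTION

A spoken agent can use a caller's voice to choose a better answer. It can also use the voice to choose a better question and so finish sooner. A ceiling on the value of hearing has to account for both. Anonymous (2026) gives such a ceiling. When the voice carries $I$ nats about the caller's hidden state over a conversation, no policy beats the best transcript-only policy by more than

$$R\sqrt{I/2},\qquad R=1+c(H-1). \tag{1}$$

Here $H$ is the horizon, $c$ is the cost of a turn, and $R$ is the range of the return.

However, the constant in (1) was shown to be sharp only for two turns and a vanishing cost. For long conversations the bound says little. At $c=0.02$, $H=500$ and $I=0.1$ it exceeds $2.4$, although no gain can exceed $1$. It leaves open whether a long conversation can turn very little information into a large advantage.

**An exact ceiling.** We show that it cannot, and we compute what it can do. The transcript-only system is free to end the conversation, so its optimal continuation value always lies in $[0,1]$. This restricts the exponential moments of every transcript-only policy, including poor ones. We find the worst case under that restriction and build conversations that approach it. In the long ones, the words offer a search that just breaks even, and the voice makes each try more likely to succeed.

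**Findings.** All results concern the finite model of Definition 1, with $H\ge2$ and $0<c<1$.

First, Theorem 1 gives the exact ceiling as a function of $H$, $c$, the transcript-only value and $I$. No continuous bound in these four quantities can be smaller anywhere.

Second, Theorem 2 gives the best constant $K$ in place of $R$, for every $H$ and $c$. As $c\to0$ with $cH\to T$, the old constant tends to $1+T$, while $K$ tends to $2-e^{-T}$.

Third, Theorem 3 removes the horizon. A positive gain $g$ satisfies $-\log(1-g)-g\le I$, and so $g\le\sqrt{2I}$. In the example above, the gain is below $0.384$. Corollary 4 gives a horizon-free ceiling from the information in one utterance.

Section 2 states the results and Section 3 compares them with (1). Appendix A contains the proofs.

## 2 PROBLEM FORMULATION

We recall the model, state the exact ceiling, and then give its two simpler forms. Logarithms are natural.

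**The problem.**

**Definition 1** (Conversation problem; Anonymous, 2026)**.** The sets of types, affect states, acts, words and voices are finite. The hidden state $x_t=(\theta,e_t)$ consists of a fixed type and a moving affect state, and $x_1\sim\mu$. At turn $t\le H$ the system chooses an act $a_t$, which either continues or ends the conversation. Ending acts are available at every turn and compulsory at turn $H$. Ending at turn $\tau$ returns $r(\theta,a_\tau)-c\tau$, where $r\in[0,1]$. One ending act is called fold.

Write $h_t=(a_1,w_1,\dots,a_{t-1},w_{t-1})$ for the spoken history. A continuing act is followed by a new state, words and a voice:

$$x_{t+1}\sim T(\cdot\mid x_t,a_t),\qquad w_t\sim p_w(\cdot\mid x_{t+1},h_t,a_t),\qquad z_t\sim p_z(\cdot\mid x_{t+1},h_t,a_t,w_t).$$

A *hearing* policy draws $a_t$ given $(h_t,z_{1:t-1})$. A *deaf* policy draws it given $h_t$.

Fix a hearing policy $\pi$, with law $P$ and expected return $V(\pi)$. Let $V_W^*$ be the best deaf return. The gain of $\pi$ is

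$$g=V(\pi)-V_W^*.$$

With $S_t=(h_t,z_{1:t-1},a_t,w_t)$, the information in (1) is

$$I_\pi=\sum_{t=1}^{H-1}\iota_t,\qquad \iota_t=P(\tau>t)\,I(x_{t+1};z_t\mid S_t,\ \tau>t).$$

We also use the information that reaches the acts,

$$D_\pi=\sum_{t=1}^{H}P(\tau\ge t)\,I(x_{1:t};a_t\mid h_t,\ \tau\ge t).$$

Always $D_\pi\le I_\pi$ (Lemma A.1). We prove the upper bounds with the smaller quantity and the matching examples with the larger, so the results are exact for both.

**The exact ceiling.** Consider a search of at most $n$ tries. Each try costs $c$ and succeeds with probability $c$, and success pays $1$. Its shortfall from a payoff of $1$ is the random variable

$$L_0=1,\qquad L_n=c+(1-B_n)L_{n-1},$$

where the $B_n$ are independent Bernoulli$(c)$ variables. The search breaks even, since $\mathbb E L_n=1$. For $\lambda>0$, its Laplace transform $\alpha_n=\mathbb E e^{-\lambda L_n}$ satisfies

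$$\alpha_0=e^{-\lambda},\qquad \alpha_n=e^{-\lambda c}\big(c+(1-c)\alpha_{n-1}\big).$$

For $u\in[0,1]$ put $\ell_n(u)=u+(1-u)\alpha_n$, and define

$$F_0=\ell_0,\qquad F_n(u)=\max\Big\{\ell_0(u),\ e^{-\lambda c}\,\ell_{n-1}\big(\min\{u+c,1\}\big)\Big\}.$$

The two entries correspond to deciding now and to searching. A hat denotes the least concave majorant on $[0,1]$. Set

$$\psi_\lambda(u)=1-u+\frac1\lambda\log F_{H-2}(u),\qquad 
\Gamma(p,I)=\inf_{\lambda>0}\Big\{\frac I\lambda+\widehat\psi_\lambda(p)\Big\}. \tag{2}$$

The function $\Gamma$ depends on the problem only through $H$ and $c$.

**Theorem 1** (Exact value of hearing over a conversation)**.** *Fix $H\ge2$ and $0<c<1$.*

*(a) In any conversation problem, $p=V_W^*+2c$ is at least $c$. If $p>1$, no hearing policy has positive gain. If $p\le1$, every hearing policy satisfies*

$$g\ \le\ \Gamma(p,D_\pi)\ \le\ \Gamma(p,I_\pi).$$

*(b) For every $p\in[c,1]$, $I>0$ and $\varepsilon>0$, there are a problem with this $H$ and $c$ and a hearing policy such that*

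$$|V_W^*+2c-p|\le\varepsilon,\qquad I_\pi\le I,\qquad g\ge\Gamma(p,I)-\varepsilon.$$

*In particular, the supremum of the gain over all problems and policies with $I_\pi\le I$ is $\sup_{p\in[c,1]}\Gamma(p,I)$.*

The proof of (a) compares $\pi$ with the deaf policy that best imitates its acts. The Gibbs inequality bounds the gain by an exponential moment of the imitator's return, and backward induction bounds that moment by $F_n$. The concave majorant appears because the first words arrive before any voice can be used. For (b), those words announce a decision or a search, and the voice tilts its outcome so that the Gibbs inequality is an equality.

At $H=2$ there is one informed decision, and $\Gamma(p,I)=\max\{q:\mathrm{kl}(q,p)\le I\}-p$, where $\mathrm{kl}$ is the binary relative entropy. This is the known Fano-type bound (Majumdar et al., 2023, Theorem 1), which implies the bound $\sqrt{I/2}$. Our contribution concerns longer conversations.

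**The best constant.** Put

$$\kappa=2-c-(1-c)^{\max\{H-2,\,1\}}.$$

Let $s(u)=u(1-u)$ if $H=2$ or $u>1-c$. Otherwise let

$$s(u)=\max\big\{u(1-u),\ (1-c-u)(\kappa-1+c+u)\big\}.$$

These are the variances of the decision and of the search whose deaf value is $u$.

**Theorem 2** (Sharp constant at every horizon)**.** *Fix $H\ge2$ and $0<c<1$, and let $K=2\max_{p\in[c,1]}\sqrt{\widehat s(p)}$. In every conversation problem, every hearing policy satisfies*

$$g\ \le\ K\sqrt{D_\pi/2}\ \le\ K\sqrt{I_\pi/2}.$$

*For this $H$ and $c$, no smaller constant is valid in the bound by $I_\pi$. Moreover,*

$$\kappa^2-9c^2\le K^2\le\kappa^2,\qquad \kappa<\min\{R,2\},$$

*and $K=\kappa$ whenever $(1-c)^{\max\{H-2,1\}}\ge3c$.*

**Any horizon.** For $I\ge0$, let $\Phi(I)$ be the solution $g\in[0,1)$ of $-\log(1-g)-g=I$. The left side is the relative entropy of an exponential law of mean $1-g$ from one of mean $1$.

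**Theorem 3** (Horizon-free ceiling)**.** *In every conversation problem, every hearing policy satisfies*

$$g\ \le\ \Phi(D_\pi)\ \le\ \Phi(I_\pi)\ \le\ \min\big\{\sqrt{2I_\pi},\ 1-e^{-1-I_\pi}\big\}.$$

*This remains true if the charge $c\tau$ is replaced by $\sum_{t<\tau}c(h_t,a_t)$, for any nonnegative function of the spoken history and the act.*

*For every $I>0$, the supremum of the gain over problems with horizon $H$ and constant cost $c$, and policies with $I_\pi\le I$, tends to $\Phi(I)$ as $c\to0$ and $cH\to\infty$.*

Measurements are often made one utterance at a time. The next result converts a per-utterance bound into a ceiling for a conversation of any length.

**Corollary 4** (From utterances to conversations)**.** *Let the turn cost be a constant $c$, and suppose $\iota_t\le jc\,P(\tau>t)$ for all $t$ and some $j>0$. Let $\gamma_j>1$ solve $\gamma\log\gamma-\gamma+1=j$. Then*

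$$g\ \le\ 1-1/\gamma_j\ \le\ \sqrt{2j}.$$

*For fixed $j$, the supremum of the gain under this hypothesis tends to $1-1/\gamma_j$ as $c\to0$ and $cH\to\infty$.*

## 3 COMPARISONS

We put three questions to the earlier bound. The numbers below are evaluations of the theorems.

### 3.1 WAS THE EARLIER CONSTANT SHARP?

Not at any fixed $H\ge2$ and $c\in(0,1)$, because $K<R$. The ratio $R/K$ is unbounded in $H$, as Table 1 illustrates. This agrees with the sharpness example of Anonymous (2026), in which $H=2$ and $c\to0$, so that both constants tend to $1$.

Table 1: The constant multiplying $\sqrt{I/2}$, at $c=0.02$. The first column is the setting of the simulator in Anonymous (2026).

| Horizon $H$ | 8 | 50 | 100 | 500 |
|---|---|---|---|---|
| Earlier constant $R$ | 1.14 | 1.98 | 2.98 | 10.98 |
| Best constant $K$ | 1.09 | 1.60 | 1.84 | 1.98 |

### 3.2 WOULD FANO'S INEQUALITY REMOVE THE HORIZON?

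Not when applied to the total return. Rescale the return to $[0,1]$ and use the binary relative entropy in place of Pinsker's inequality. For $V_W^*<1-c$, the resulting bound has the leading term

$$\sqrt{2\,(V_W^*+cH)(1-c-V_W^*)\,I}\qquad\text{as } I\to0.$$

Its coefficient still grows like $\sqrt{cH}$. That argument uses the optimality of $V_W^*$ only at the first turn. Ours uses deaf optimality after every spoken history.

### 3.3 IS INFORMATION ABOUT THE TYPE ENOUGH?

No. Although the payoff depends only on $\theta$, the hidden state in $\iota_t$ cannot be replaced by $\theta$. In the examples for Theorem 3, the voice says which question will make the user reveal her type. It can do so while carrying no information about the type itself, and the gain can be arbitrarily close to $1$ (Remark A.5).

**Limitations.** Exactness is in the worst case over problems. The examples use large sets of states, acts and voices, and we do not claim that the suprema are attained. A bound computed from a known model can be smaller. The proofs need an ending act at every turn and costs that the system knows when it acts. As in (1), information is measured under the policy being evaluated. We report no new experiments, and the proofs have not been machine-checked.

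## 4 RELATED WORK

**Ceilings from information.** The model, the bound (1) and the comparison with a policy fed artificial voices are from Anonymous (2026). One-decision square-root bounds also appear in Wei (2024) and Tuisov (2026). Majumdar et al. (2023), building on the Fano inequalities of Gerchinovitz et al. (2020), bound the reward available to a robot from its sensor. Their multi-step recursion rescales by the remaining horizon at each step.

The closest method is that of Pacelli & Theodorou (2026). They use the Gibbs inequality to bound feedback performance by an information budget and an open-loop free energy, which is computed from the model. Our proof starts with the same inequality. What we add is the exact worst case of the exponential moment given only $H$, $c$ and the deaf value, together with conversations that match it. Shaiderman & Solan (2026) study a different dependence on the horizon, namely how the value of predicting a given Markov chain changes with the number of observations.

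**Lineage.** The tools are classical. Increasing processes with bounded potentials have exponential tails (Garsia, 1973; see Kartashov & Mishura, 2004). The exponential law is also extremal among lifetimes that are new better than used in expectation (Barlow & Proschan, 1975). Lemma A.2 is a finite-horizon relative of these facts, proved by the dominating-function method of Dubins & Savage (1965).

Controlling fluctuations by the range of the optimal value is familiar from stochastic shortest paths (Cohen et al., 2020), and transportation inequalities are used in reinforcement learning by Talebi & Maillard (2018). Lemma A.1 is a data-processing inequality for directed information, of the kind used by Tanaka et al. (2018). Lemma A.4 adapts the usual proof of Hoeffding's lemma (Hoeffding, 1963). The voices in our examples are additive test channels, as in rate–distortion theory (Cover & Thomas, 2006).

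## 5 CONCLUSION

When a system can always stop for a payoff in $[0,1]$, the worst-case value of hearing is exactly the function in (2). A long conversation can at most double the one-decision bound $\sqrt{I/2}$, and the factor of two is approached by a break-even search. An estimate of $I_\pi$ made for (1) can be used in Theorems 1 to 3 without change.

## A PROOFS

We use the chain rule and data processing for relative entropy (Cover & Thomas, 2006). We also use the Gibbs inequality: for laws $P\ll Q$ on a finite set,

$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f,$$

with equality when $P\propto e^fQ$. Finally, for a continuous $f$ on $[0,1]$, the value $\widehat f(p)$ is the maximum of $\mathbb Ef(U)$ over variables $U\in[0,1]$ with mean $p$. A variable with at most two values attains it.

### A.1 THE UPPER BOUND

The *record* of a conversation is $(x_{1:\tau},h_\tau,a_\tau)$, that is, everything except the voices. Let $\bar P$ be its law under $\pi$, and let $Q^\sigma$ be its law under a deaf policy $\sigma$.

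**Lemma A.1** (The deaf imitator)**.** *Let $\sigma^*(a\mid h_t)=P(a_t=a\mid h_t)$, defined arbitrarily at histories that $\pi$ does not reach. Then $\mathrm{KL}(\bar P\|Q^{\sigma^*})=D_\pi\le I_\pi$.*

*Proof.* The kernels $T$ and $p_w$ do not depend on earlier voices. So $\bar P$ and $Q^\sigma$ factor in the same way, except that $\bar P$ draws $a_t$ from $P(\cdot\mid x_{1:t},h_t)$ and $Q^\sigma$ draws it from $\sigma(\cdot\mid h_t)$. The chain rule gives

$$\mathrm{KL}(\bar P\|Q^\sigma)=D_\pi+\sum_t\mathbb E_P\Big[\mathbf 1[\tau\ge t]\,\mathrm{KL}\big(\sigma^*(\cdot\mid h_t)\,\|\,\sigma(\cdot\mid h_t)\big)\Big].$$

The minimum over $\sigma$ is therefore $D_\pi$, attained at $\sigma^*$.

Now run $\pi$ with each voice drawn from $P(z_t\mid S_t)$, using any fixed law where this is undefined. Call the law of the full conversation $\tilde Q$. Only the voice kernels have changed, so $\mathrm{KL}(P\|\tilde Q)=\sum_t\iota_t$.

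Under $\tilde Q$, the probability of a record is the product of its $\mu$, $T$ and $p_w$ factors with $f(h_\tau,a_\tau)$, where

$$f(h_t,a_t)=\sum_{z_{1:t-1}}\ \prod_{i\le t}\pi(a_i\mid h_i,z_{1:i-1})\prod_{i<t}P(z_i\mid S_i).$$

We have $\sum_af(h_t,a)=f(h_{t-1},a_{t-1})$, where the right side is read as $1$ at $t=1$. Hence the ratios $f(h_t,a_t)/f(h_{t-1},a_{t-1})$ define a deaf policy $\sigma$, and the record has law $Q^\sigma$ under $\tilde Q$. By data processing, $D_\pi\le\mathrm{KL}(\bar P\|Q^\sigma)\le I_\pi$. □

The conditional law of $x_t$ given $h_t$ is the same under all deaf policies that reach $h_t$. Let $v_t=v_t(h_t)$ be the largest conditional expectation of $r-c(\tau-t)$ over deaf continuations. Ending at once is allowed, so $0\le v_t\le1$. Also $v_1=V_W^*+c$. Under any deaf policy, Bellman's equation gives

$$\mathbb E[r\mid h_t,a_t]\le v_t\ \text{ for ending }a_t,\qquad 
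\mathbb E[v_{t+1}\mid h_t,a_t]\le v_t+c\ \text{ for continuing }a_t. \tag{3}$$

**Lemma A.2** (Exponential moments of deaf policies)**.** *Under any deaf policy, for $\lambda>0$ and $n=H-t$,*

$$\mathbb E\big[e^{\lambda(r-c(\tau-t)-1)}\mid h_t\big]\ \le\ F_n(v_t)\ \le\ \ell_n(v_t).$$

*Proof.* We first show that $F_n\le\ell_n$, which is an equality for $n=0$. Let $n\ge1$. Since $\mathbb EL_n=1$ and $L_n\ge0$, we have $e^{-\lambda}\le\alpha_n\le1$. So $\ell_n$ is nondecreasing, and by convexity of the exponential,

$$\ell_n(u)\ge\ell_0(u)\ge e^{-\lambda(1-u)}. \tag{4}$$

It remains to compare $\ell_n$ with the second entry of $F_n$. For $u\ge1-c$ that entry is $e^{-\lambda c}$, which is at most $\ell_0(u)$ by (4). On $[0,1-c]$ both functions are affine. They agree at $0$ by the recursion for $\alpha_n$, and we have just compared them at $1-c$. Thus $F_n\le\ell_n$.

We prove the first inequality by induction on $n$, conditioning also on $a_t$. Suppose $a_t$ ends the conversation, as it must when $n=0$. Then (4) and (3) bound the expectation by $\mathbb E[\ell_0(r)\mid h_t,a_t]\le\ell_0(v_t)$. Suppose instead that $a_t$ continues. The induction hypothesis, the affinity of $\ell_{n-1}$ and (3) bound the expectation by

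$$e^{-\lambda c}\,\ell_{n-1}\big(\mathbb E[v_{t+1}\mid h_t,a_t]\big)\le e^{-\lambda c}\,\ell_{n-1}\big(\min\{v_t+c,1\}\big).$$

Both bounds are at most $F_n(v_t)$. Average over $a_t$. □

**Proof of Theorem 1(a).** We have $p=v_1+c\ge c$. The first act is independent of the hidden state, so an ending first act has expected return at most $V_W^*$. A continuing first act leads to a return of at most $1-2c$. This settles the case $p>1$.

Let $p\le1$, fix $\lambda>0$, and write $Q=Q^{\sigma^*}$. No voice precedes $a_1$, so $\bar P$ and $Q$ give the same law to $a_1$ and, after a continuing act, to $h_2=(a_1,w_1)$. Put $d(h_2)=\mathrm{KL}(\bar P(\cdot\mid h_2)\|Q(\cdot\mid h_2))$. By the chain rule and Lemma A.1,

$$\mathbb E_P\big[\mathbf 1[\tau\ge2]\,d(h_2)\big]\le D_\pi.$$

Define $\varphi(u)=u+\psi_\lambda(u)=1+\lambda^{-1}\log F_{H-2}(u)$. The Gibbs inequality and Lemma A.2 give

$$\mathbb E_P[r-c(\tau-2)\mid h_2]\le\varphi(v_2)+d(h_2)/\lambda.$$

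Since $\varphi\le1=\varphi(1)$, the concave function $\widehat\varphi(u)=u+\widehat\psi_\lambda(u)$ is largest at $1$. It is therefore nondecreasing. For a continuing $a_1$, Jensen's inequality and (3) yield

$$\mathbb E[\varphi(v_2)\mid a_1]\le\widehat\varphi\big(\mathbb E[v_2\mid a_1]\big)\le\widehat\varphi(p)=p+\widehat\psi_\lambda(p).$$

As $p-2c=V_W^*$, it follows that

$$\mathbb E_P[r-c\tau\mid a_1]\le V_W^*+\widehat\psi_\lambda(p)+\mathbb E_P[d(h_2)\mid a_1]/\lambda.$$

By (4), $\psi_\lambda\ge0$, so an ending first act satisfies the same bound without the last term. Averaging over $a_1$ gives $g\le\widehat\psi_\lambda(p)+D_\pi/\lambda$. Take the infimum over $\lambda$, and note that $\Gamma(p,\cdot)$ is nondecreasing. □

### A.2 CONVERSATIONS THAT APPROACH THE BOUND

A *branch* has a level $u$ and a sequence of trials that stops at the first success. Each trial $t$ has a base success probability $b_t$. There are two kinds of branch.

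- A *decision branch* has $u\in[0,1]$ and one trial, with $b_2=u$. Its loss $L$ is $0$ on success and $1$ on failure. Put $m=1-u$ and $n=0$.
- A *search branch* requires $H\ge3$ and $u\in[0,1-c]$. Its trials are $t=2,\dots,H-1$, with $b_2=u+c$ and $b_t=c$ for $t\ge3$. Its loss $L$ is $c(t-2)$ if trial $t$ is the first success, and $1+c(H-3)$ if all trials fail. Put $m=1-c-u$ and $n=H-3$.

In both cases, the base law $\nu_0$ of $L$ is $0$ with probability $1-m$ and the law of $L_n$ with probability $m$. Its mean is $m$.

A branch also specifies success probabilities $q_t$ for the hearing system, with $q_t=b_t$ whenever $b_t\in\{0,1\}$. Let $\nu$ be the resulting law of $L$. The loss identifies the outcome of the trials, so every $\nu\ll\nu_0$ arises in this way, by taking the $q_t$ to be its conditional success probabilities. The *gain* of the branch is $m-\mathbb E_\nu L$. Its *information* is

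$$\mathrm{KL}(\nu\|\nu_0)=\sum_t\ \prod_{2\le t'<t}(1-q_{t'})\ \mathrm{kl}(q_t,b_t). \tag{5}$$

A *design* is a finite list of branches, indexed by $i$, with positive weights that sum to $1$. Its level $p$, gain $g^*$ and information $I^*$ are the weighted averages over its branches.

**Lemma A.3** (Realizing a design)**.** *For a design of level $p\ge c$, there are conversation problems with horizon $H$ and cost $c$, indexed by large integers $M$, and hearing policies such that, as $M\to\infty$,*

$$V(\pi)=p-2c+g^*,\qquad V_W^*\to p-2c,\qquad I_\pi\to I^*.$$

*In addition, $\iota_t\le P(\tau>t)\big(\max_{i,t'}\mathrm{kl}(q_{i,t'},b_{i,t'})+o(1)\big)$ for every $t$.*

*Proof.* Put $b^M_{i,t}=\lfloor Mb_{i,t}\rfloor/M$, and take $M$ large enough that this is positive whenever $b_{i,t}$ is. Choose sets $C_{i,t}\subseteq\mathbb Z_M$ of size $Mb^M_{i,t}$.

*The problem.* There is one affect state. The type is $(i,y,k_2,\dots,k_H)$, with independent coordinates. The branch $i$ is drawn with the design's weights. The password $y$ and the keys $k_t$ are uniform on $\mathbb Z_M$.

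The continuing acts are the elements of $\mathbb Z_M$. The ending acts are the pairs $(y',a)\in\mathbb Z_M^2$, together with fold, which pays $0$. In a search branch, $(y',a)$ pays $\mathbf 1[y'=y]$. In a decision branch, it pays $\mathbf 1[y'=y,\ k_2-a\in C_{i,2}]$.

The first word announces $i$, and in a decision branch it also announces $y$. In a search branch, for $2\le t\le H-1$, the word $w_t$ announces $y$ if $k_t-a_t\in C_{i,t}$. All other words are blank.

Given the branch, let the $\xi_t$ be fresh independent variables. Each is uniform on $C_{i,t}$ with probability $q_{i,t}$, and uniform on the complement otherwise. The first voice is $z_1=k_2-\xi_2$. In a search branch, for $2\le t\le H-2$, the voice is $z_t=k_{t+1}-\xi_{t+1}$ provided that $w_1,\dots,w_t$ have not announced $y$. All other voices are blank. These laws have the form required by Definition 1.

*The hearing policy.* It continues at turn $1$. In a decision branch it ends at turn $2$ with $(y,z_1)$. In a search branch it plays $a_t=z_{t-1}$ until $y$ is announced, and then ends with $(y,0)$. It folds at turn $H$ if $y$ has not been announced.

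Since $k_t-z_{t-1}=\xi_t$, trial $t$ succeeds with probability $q_{i,t}$. The return is $1-2c-L$ in a decision branch and $1-3c-L$ in a search branch. Both expressions equal $u+m-L-2c$. Hence $V(\pi)=p-2c+g^*$.

*The information.* Given $S_t$, the key $k_{t+1}$ is uniform, so a nonblank voice $z_t$ is uniform. Given also the type, that voice is a reflected translate of $\xi_{t+1}$, whose relative entropy from the uniform law is $\mathrm{kl}(q_{i,t+1},b^M_{i,t+1})$. Therefore

$$\iota_t=\sum_iP(\text{branch }i,\ \tau>t,\ z_t\text{ nonblank})\ \mathrm{kl}(q_{i,t+1},b^M_{i,t+1}).$$

This gives the stated bound on $\iota_t$. Summing over $t$ and using (5) gives $I_\pi\to I^*$.

*The deaf value.* In a decision branch, the words say nothing about $k_2$, so $v_2\le u$. Consider a search branch in which $y$ has not been announced before turn $t$. Given the spoken history, $y$ and $k_t$ are uniform. Ending thus pays at most $1/M$ in expectation, and every continuing act reveals $y$ with probability $b^M_{i,t}\le b_{i,t}$. Backward induction gives $v_t\le1/M$ for $t\ge3$, because $b_{i,t}=c$ there. It then gives

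$$v_2\le\max\{1/M,\ -c+(u+c)+1/M\}=u+1/M.$$

At turn $1$, ending pays at most $1/M$. Since $p\ge c$,

$$V_W^*+c=v_1\le\max\{1/M,\ p-c+1/M\}=p-c+1/M.$$

Conversely, follow $\pi$ with every voice replaced by $0$. This is a deaf policy whose trials succeed with probabilities $b^M_{i,t}$, so its return tends to $p-2c$. □

Define

$$\Lambda_n(m,\lambda)=m+\lambda^{-1}\log(1-m+m\alpha_n).$$

The second entry of $F_n$ is at most the first when $u\ge1-c$, by (4). Hence

$$\psi_\lambda(u)=\max\big\{\Lambda_0(1-u,\lambda),\ \Lambda_{H-3}(1-c-u,\lambda)\big\}, \tag{6}$$

where the second entry is present only if $H\ge3$ and $u\le1-c$.

Choose $\nu\propto e^{-\lambda L}\nu_0$ in a branch. By the equality case of the Gibbs inequality, its gain minus $1/\lambda$ times its information is $\Lambda_n(m,\lambda)$. Use the better kind of branch at each of the at most two levels that attain $\widehat\psi_\lambda(p)$. This gives, for every $p\in[c,1]$ and $\lambda>0$, a design of level $p$ with

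$$g^*-I^*/\lambda=\widehat\psi_\lambda(p). \tag{7}$$

**Proof of Theorem 1(b).** For $J\ge0$, let $f(J)$ be the supremum of $g^*$ over designs of level $p$ with $I^*\le J$. A decision branch of level $p$ with $q_2=b_2$ shows that $f\ge0$, and clearly $f\le1$. Mixing two designs averages their gains and their informations. So $f$ is concave and nondecreasing.

Fix $J>0$ and a supergradient $\beta\ge0$ of $f$ at $J$. Every design of level $p$ satisfies

$$g^*\le f(I^*)\le f(J)+\beta(I^*-J).$$

If $\beta>0$, apply this to (7) with $\lambda=1/\beta$. It gives $f(J)\ge J/\lambda+\widehat\psi_\lambda(p)\ge\Gamma(p,J)$. If $\beta=0$, then (7) gives $\widehat\psi_\lambda(p)\le f(J)$ for all $\lambda$. Letting $\lambda\to\infty$ again yields $\Gamma(p,J)\le f(J)$.

The function $\Gamma(p,\cdot)$ is finite and concave, hence continuous on $(0,\infty)$. Taking $J<I$ close to $I$, we obtain a design of level $p$ with $I^*<I$ and $g^*>\Gamma(p,I)-\varepsilon/2$. Apply Lemma A.3 with $M$ large. The final sentence of the theorem follows from (a) and (b). □

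### A.3 THE BEST CONSTANT

Let $\kappa_n=\mathbb EL_n^2$. Then $\kappa_0=1$ and $\kappa_n=2c-c^2+(1-c)\kappa_{n-1}$, so

$$\kappa_n=2-c-(1-c)^{n+1}.$$

In particular, $\kappa=\kappa_{H-3}$ for $H\ge3$, and $\kappa=1$ for $H=2$.

**Lemma A.4** (Variance under tilting)**.** *For $m\in[0,1]$ and $\lambda>0$,*

$$\Lambda_n(m,\lambda)\le\frac\lambda2\max_{0\le m'\le m}m'(\kappa_n-m'),\qquad 
\lim_{\lambda\to0}\frac{\Lambda_n(m,\lambda)}\lambda=\frac{m(\kappa_n-m)}2.$$

*Proof.* The case $m=0$ is trivial. Otherwise let $L$ be $0$ with probability $1-m$ and a copy of $L_n$ with probability $m$. Write $\mathbb E_\eta$ for expectation under the law tilted by $e^{-\eta L}$. By Taylor's formula,

$$\lambda\Lambda_n(m,\lambda)=\log\mathbb Ee^{-\lambda L}+\lambda\mathbb EL=\int_0^\lambda(\lambda-\eta)\,\mathrm{Var}_\eta(L)\,d\eta.$$

The limit follows because $\mathrm{Var}_0(L)=m\kappa_n-m^2$.

The mean $m_\eta=\mathbb E_\eta L$ has derivative $-\mathrm{Var}_\eta(L)$, so $0<m_\eta\le m$. The ratio $\mathbb E_\eta L^2/m_\eta$ is the mean of $L$ under the law tilted by $Le^{-\eta L}$. It is nonincreasing for the same reason, and it equals $\kappa_n$ at $\eta=0$. Hence $\mathrm{Var}_\eta(L)\le m_\eta(\kappa_n-m_\eta)$. Insert this in the integral. □

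**Proof of Theorem 2.** In (6), lowering $m$ corresponds to raising $u$ within the same kind of branch. Lemma A.4 therefore gives

$$\psi_\lambda(u)\le\frac\lambda2\max_{u\le u'\le1}s(u'),\qquad \lim_{\lambda\to0}\frac{\psi_\lambda(u)}\lambda=\frac{s(u)}2. \tag{8}$$

*Validity.* Let $p\in[c,1]$, and let $U$ attain $\widehat\psi_\lambda(p)$. By (8) there is $U'\in[U,1]$ with $\psi_\lambda(U)\le\lambda s(U')/2$. Since $\mathbb EU'\in[c,1]$,

$$\widehat\psi_\lambda(p)\le\frac\lambda2\,\widehat s(\mathbb EU')\le\frac{\lambda K^2}8.$$

Thus $\Gamma(p,I)\le\inf_\lambda\{I/\lambda+\lambda K^2/8\}=K\sqrt{I/2}$, and Theorem 1(a) gives the bound.

*Sharpness.* Suppose a constant $K'\ge0$ is valid. By Lemma A.3, every design of level $p\ge c$ has $g^*\le K'\sqrt{I^*/2}$. Applied to (7), this gives

$$\widehat\psi_\lambda(p)\le\sup_{J\ge0}\big\{K'\sqrt{J/2}-J/\lambda\big\}=\lambda K'^2/8.$$

Choose $U$ with at most two values, mean $p\in[c,1]$ and $\mathbb Es(U)=K^2/4$. Then $\mathbb E\psi_\lambda(U)\le\lambda K'^2/8$. Divide by $\lambda$ and let $\lambda\to0$. By (8), $K\le K'$.

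*Evaluation.* Since $\kappa\ge1$, we have $s\le\kappa^2/4$, and so $K\le\kappa$. Clearly $\kappa<2$. Bernoulli's inequality gives $\kappa\le1+c\max\{H-3,0\}<R$.

If $c>1/2$, then $\kappa<3c$ and the condition for $K=\kappa$ fails, so nothing remains to be proved. Let $c\le1/2$. If $H=2$, the choice $u=1/2$ gives $K=1=\kappa$. Let $H\ge3$. If $(1-c)^{H-2}\ge3c$, the point $u=1-c-\kappa/2$ lies in $[c,1-c]$ and has $s(u)=\kappa^2/4$, so $K=\kappa$. Otherwise the choice $u=c$ gives

$$K^2\ge4(1-2c)(\kappa-1+2c)=\kappa^2-\big(3c-(1-c)^{H-2}\big)^2\ge\kappa^2-9c^2.\qquad\square$$

### A.4 THE HORIZON-FREE BOUNDS

**Proof of Theorem 3.** Let $c_t=c(h_t,a_t)\ge0$ be the cost of a continuing act. Definition 1 is the case $c_t=c$, up to a constant in the return that cancels from the gain. Define $v_t$ with these costs. Then $v_t\in[0,1]$, and (3) holds with $c_t$ in place of $c$. Lemma A.1 does not involve the costs.

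We claim that under any deaf policy and for any $\lambda>0$,

$$\mathbb E\Big[\exp\Big(\lambda\Big(r-\sum_{i=t}^{\tau-1}c_i-1\Big)\Big)\,\Big|\,h_t\Big]\le\frac{1+\lambda v_t}{1+\lambda}. \tag{9}$$

The function $e^y/(1+y)$ increases on $[0,\infty)$, so $e^{\lambda(r-1)}\le(1+\lambda r)/(1+\lambda)$. With (3), this proves (9) given an ending act. Given a continuing act, backward induction and (3) bound the expectation by

$$e^{-\lambda c_t}\,\frac{1+\lambda v_t+\lambda c_t}{1+\lambda}\le e^{-\lambda c_t}(1+\lambda c_t)\,\frac{1+\lambda v_t}{1+\lambda}\le\frac{1+\lambda v_t}{1+\lambda}.$$

Averaging over the act proves the claim.

Apply the Gibbs inequality to $\bar P$ and $Q^{\sigma^*}$, and use (9) at $t=1$:

$$\lambda(g+v_1-1)\le D_\pi+\log(1+\lambda v_1)-\log(1+\lambda).$$

Since $\log(1+\lambda v_1)\le\lambda v_1$, we obtain $D_\pi\ge\log(1+\lambda)-\lambda(1-g)$ for every $\lambda>0$. As $D_\pi$ is finite, this forces $g<1$. If $g>0$, take $\lambda=g/(1-g)$ to get

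$$D_\pi\ge-\log(1-g)-g. \tag{10}$$

The right side is increasing on $[0,1)$. It is at least $g^2/2$ and at least $-\log(1-g)-1$. The stated upper bounds follow.

For sharpness, fix $\gamma>1$, and let $c$ be small and $H\ge4$. Take a design with a single search branch of level $u=c$, with $q_2=b_2=2c$ and $q_t=\gamma c$ for $t\ge3$. Put $\rho=(1-\gamma c)^{H-3}$. If the first trial fails, the expected number of further trials is $(1-\rho)/(\gamma c)$, and all of them fail with probability $\rho$. Hence

$$g^*=(1-2c)(1-\rho)\Big(1-\frac1\gamma\Big),\qquad I^*=(1-2c)(1-\rho)\,\frac{\mathrm{kl}(\gamma c,c)}{\gamma c}.$$

As $c\to0$ and $cH\to\infty$, we have $\rho\to0$ and

$$\mathrm{kl}(\gamma c,c)/c\to\gamma\log\gamma-\gamma+1. \tag{11}$$

So $g^*\to1-1/\gamma$ and $I^*\to\log\gamma-1+1/\gamma=\Phi^{-1}(1-1/\gamma)$. If $1-1/\gamma<\Phi(I)$, then eventually $I^*<I$. Lemma A.3 then gives problems with $I_\pi\le I$ and gain arbitrarily close to $g^*$. Let $1-1/\gamma$ increase to $\Phi(I)$. □

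**Proof of Corollary 4.** Assume $g>0$. Since $V_W^*\ge-c$, we have $g\le V(\pi)+c\le1-c\,\mathbb E(\tau-1)$. Therefore

$$I_\pi\le jc\sum_{t=1}^{H-1}P(\tau>t)=jc\,\mathbb E(\tau-1)\le j(1-g).$$

With $\gamma=1/(1-g)$, inequality (10) becomes $\gamma\log\gamma-\gamma+1\le j$. The left side increases on $[1,\infty)$, so $g\le1-1/\gamma_j$. For $g_j=1-1/\gamma_j$ we have

$$g_j^2/2\le-\log(1-g_j)-g_j=j(1-g_j)\le j,$$

which gives the second inequality.

For sharpness, use the preceding design with $1<\gamma<\gamma_j$. By (11), $\mathrm{kl}(\gamma c,c)<jc$ for small $c$. The last assertion of Lemma A.3 then gives $\iota_t\le jc\,P(\tau>t)$ for large $M$. The gain tends to $1-1/\gamma$. Let $\gamma$ increase to $\gamma_j$. □

**Remark A.5** (No information about the type)**.** In the single search branch used above, the ending payoffs depend only on the password. We may therefore take $\theta=y$ and place the keys in an affect state that never moves. The law of the conversation and the gain are unchanged. Given $S_t$ and $y$, every nonblank voice is still uniform, so $I(\theta;z_t\mid S_t,\tau>t)=0$ for all $t$. The gain nevertheless approaches $1-1/\gamma$, and $\gamma$ can be arbitrarily large.
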